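# Place-cell capacity and stability in arenas of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract** In which environments can a place cell put its fields wherever it likes? For a perceptron driven by grid cells on a linear track, the limit is the sum of the grid periods. We study environments of prescribed shape in any dimension, with jointly incommensurate grid lattices whose unit cells have total volume Σ. No arena of volume above Σ admits all field arrangements. Our main theorem is a near converse for independent random lattices of comparable sizes, such as hexagonal grids with continuously distributed periods and orientations. Any bounded arena fixed in advance, connected or not, admits all arrangements with high probability once Σ exceeds the volume V of its r-neighborhood by O(log V + log log(1/r)). With few modules, shape matters, and we find the exact capacity of a disc for two aligned hexagonal modules. Finally, on compact parts of any open arena that admits all arrangements, the weights stay bounded as the spatial resolution increases, and single fields can be edited without side effects.

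## Introduction

Grid cells fire on the vertices of hexagonal lattices (*Hafting et al., 2005*) and are grouped into modules with different periods (*Stensola et al., 2012*). *Yim et al., 2021* asked how much freedom such inputs leave to a place cell that thresholds their weighted sum. Adapting the perceptron theory of *Cover, 1965*, they showed that the longest track on which every field arrangement is realizable has length equal to the rank of the input matrix, roughly the sum of the periods. They proposed that this small capacity explains why learning one field disturbs others.

In two or more dimensions, their Proposition 11 produces some connected set whose size attains the rank, with no control over its shape. But the shape is chosen by the experimenter or by the habitat: it is a disc, a box, a maze, or several separate rooms. Their argument depends on consecutive positions being successive images of one shift operator, and it does not decide any of these cases. They raise the case of scattered regions in their Discussion, and they leave open how robustness depends on phase resolution.

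Mathematically, the question is where sums of periodic functions can take arbitrary values. On an interval it goes back to *Fine and Wilf, 1965*. *Walnut, 1996* treated the related sampling problem for unions of incommensurate rectangular lattices, and the necessity of a volume bound parallels the density theorem of *Landau, 1967*. The closest higher-dimensional result that we know is due to *Kolountzakis and Wolff, 1999* (see *Kolountzakis and Papageorgiou, 2022*, Theorem 2.2). They showed that a function tiling with M unit-volume lattices, which meet pairwise only at 0, has support of diameter at least a constant times $M^{1/d}$. That bound concerns balls and leaves a constant factor undetermined. Specially constructed systems of exponentials are complete on every set of volume below their density (*Bertolini et al., 2026*), but no grid code has this property, because every finite family of lattices fails on some set of arbitrarily small volume.

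We show that a random grid code nevertheless succeeds on each given set, up to logarithmic terms (Theorem 1). For arbitrary incommensurate lattices the loss is at most a boundary layer, and it can be that large (Theorem 2). For two aligned hexagonal modules we solve the circular arena exactly (Theorem 3). We then show that realizability in an open arena forces robustness on its compact subsets (Theorem 4). Proofs are in the Appendices.

## Modeling framework

### Place cells as perceptrons on lattices

Module $m$ is a full-rank lattice $\Lambda_m=A_m\mathbb Z^d$ in $\mathbb R^d$, with one grid cell for each phase in $\mathbb R^d/\Lambda_m$. Its unit cell has volume $\sigma_m=|\det A_m|$, and we put

$$\Sigma=\Sigma_M=\sigma_1+\dots+\sigma_M .$$

The weights from module $m$ form a $\Lambda_m$-periodic function $w_m$. The *drive* of the place cell is $W=w_1+\dots+w_M$, and the cell has a field at $x$ when $W(x)>0$. The threshold is absorbed into the weights. Integer lattices and positions in $\mathbb Z^d$ give the discrete model of *Yim et al., 2021*.

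A set $\Omega$ is *shattered* if every arrangement of fields and non-fields on every finite subset of $\Omega$ is realizable. The lattices are *incommensurate* if $v_1+\dots+v_M=0$ with $v_m\in\Lambda_m$ forces every $v_m=0$. On a track, this means that the periods are linearly independent over $\mathbb Q$. We write $|E|$ for volume and $B_r$ for the open ball of radius $r$ about 0.

### Random modules

Fix $\kappa\ge1$. A random lattice $\Lambda$ is *$\kappa$-diffuse* if its unit-cell volume lies in $[1/\kappa,1]$ and, for every Borel function $h\ge0$,

$$\mathbb E\sum_{v\in\Lambda\setminus0}h(v)\le\kappa\int h,\qquad \mathbb E\sum_{\xi\in\Lambda^*\setminus0}h(\xi)\le\kappa\int h. \tag{1}$$

Here $\Lambda^*$ is the dual lattice. One example is a period drawn uniformly from $[1/2,1]$ on a track. Another is a hexagonal lattice with such a period and an independent orientation drawn uniformly from any fixed arc (Appendix 2).

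## Results

### Capacity is a volume

**Theorem 1.**

*(a) If incommensurate lattices shatter a measurable set $\Omega$, then $|\Omega|\le\Sigma$.*

*(b) Let $\Lambda_1,\Lambda_2,\dots$ be independent $\kappa$-diffuse lattices. They are almost surely incommensurate, and there is a constant $C=C(d,\kappa)$ with the following property. Fix a nonempty bounded set $\Omega\subset\mathbb R^d$ and numbers $0<r\le1/3$ and $t\ge1$, and put $V=|\Omega+B_r|$. With probability at least $1-2e^{-t}$, the first $M$ modules shatter $\Omega$ for every $M$ such that*

$$\Sigma_M\ \ge\ V+C\Big(\log(2+V)+\log\log\frac1r+t\Big). \tag{2}$$

The constant does not depend on the shape, the diameter, or the number of components of $\Omega$. The dependence on $r$ is so weak that the thickening can usually be made negligible:

- Dilate a fixed convex body or polygonal maze to a large volume $V_0$, and take $r=1/V_0$ and $t=\log V_0$. It is never shattered when $\Sigma<V_0$. With probability tending to 1, it is shattered once $\Sigma\ge V_0+O(\log V_0)$.
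- Take $n$ track segments of total length $L$, placed anywhere, and $r=1/(3n)$. At any fixed confidence level, periods summing to $L+O(\log(2+L)+\log\log 3n)$ suffice.

Thus scattered regions draw on the same budget as one contiguous region. The term $\log\log(1/r)$ cannot be replaced by one of smaller order (Proposition 5).

### Arbitrary lattices lose at most a boundary layer

**Theorem 2.** *Let the lattices be incommensurate, and let $F$ be a bounded measurable set with $F+\Lambda_m=\mathbb R^d$ for every $m$. Then every bounded open set $\Omega$ with $|\Omega+F|<\Sigma+|F|$ is shattered.*

For incommensurate lattices $\lambda_m\mathbb Z^d$, take $F=[0,\lambda_{\max})^d$. The side $s^*$ of the largest shattered open axis-parallel cube then satisfies

$$(\Sigma+\lambda_{\max}^d)^{1/d}-\lambda_{\max}\ \le\ s^*\ \le\ \Sigma^{1/d}. \tag{3}$$

When $d=1$, both sides equal the sum of the periods. When $d\ge2$, nearly equal periods can approach the lower bound and lose a volume of order $\Sigma^{1-1/d}$ (Appendix 3). The logarithmic loss in Theorem 1 therefore depends on diversity among modules.

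### Two hexagonal modules in a circular arena

A place cell probably receives input from only two or three modules (*Yim et al., 2021*). In that regime the boundary layer is as large as the arena, so an exact calculation is needed. Let $H$ be the hexagonal lattice of unit spacing.

**Theorem 3.** *Let $\Lambda_1=\lambda_1H$ and $\Lambda_2=\lambda_2H$, with $0<\lambda_1<\lambda_2$ and $\lambda_2/\lambda_1$ irrational. An open disc is shattered if and only if its diameter is at most*

$$D^*=\sqrt{\lambda_2^2+\tfrac13\operatorname{dist}(\lambda_2,\,2\lambda_1\mathbb Z)^2}. \tag{4}$$

The larger module alone shatters a disc of diameter $\lambda_2$. Consider the period ratio $\sqrt2$, close to the one measured by *Stensola et al., 2012*. Adding the smaller module enlarges the diameter by 2.8%, and the disc has area about $0.64\,\Sigma$. In the one-dimensional model, the same addition lengthens the track by 71%.

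### Robustness and volatility

Shattering, as defined, allows the weights to grow without bound as more positions are prescribed. Away from the edge of the arena, such growth is never needed.

**Theorem 4.** *Suppose that incommensurate lattices shatter an open set $\Omega$, and let $K\subset\Omega$ be compact. There are $C,\eta>0$, depending on $K$ and the lattices, such that the following holds for all lattices $\Lambda'_m=A'_m\mathbb Z^d$ with $\|A'_m-A_m\|<\eta$, incommensurate or not. There is a linear rule assigning $\Lambda'_m$-periodic weights $w_m$ to each bounded function $g$ on $\mathbb R^d$, such that:*

1. *$w_1+\dots+w_M=g$ on $K$;*
2. *$\sup|w_m|\le C\sup|g|$, and $w_m$ is continuous if $g$ is;*
3. *if $g$ vanishes outside a set $G$, then $w_m$ vanishes outside at most $C$ translates of $G+\Lambda'_m$.*

Because rational lattices are allowed, this transfers our results to the discrete model. At resolution $q$, use the integer lattices $\lfloor qA_m\rfloor\mathbb Z^d$, rounding each entry.

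**Corollary.** *Let the lattices be incommensurate and let $\Omega$ be open.*

*(a) If $\Omega$ is shattered and $K\subset\Omega$ is compact, then for all large $q$ every arrangement on $qK\cap\mathbb Z^d$ is realized with drive $\pm1$ and weights bounded independently of $q$. One field can be inserted or deleted by changing a bounded number of weights, with no change of drive elsewhere in $qK\cap\mathbb Z^d$.*

*(b) If $\Omega$ is not shattered, then $q\Omega\cap\mathbb Z^d$ is not shattered for any large $q$.*

*(c) In the continuous model, the locations whose drive can be changed without changing the drive elsewhere in $\Omega$ lie in a set of volume at most $\Sigma$.*

## Discussion

### Summary of mathematical results

All of our lower bounds on capacity come from one operation: each module in turn deletes from the arena one location for each of its phases. If nothing remains, the arena is shattered. A module is partly wasted only when some of its phases no longer occur in the remaining set. For a diffuse module and a remaining set of volume $x$, the expected waste is $O(1/x)$ regardless of shape. Summing these losses gives the logarithm in (2).

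### Plasticity and volatility

Inside a shattered arena, the grid code does not force volatility: suitable sparse weight changes edit one field at a time. In an arena much larger than $\Sigma$, no plasticity rule can change the drive at a typical location in isolation. For two aligned modules, Theorem 3 places the onset of constraints at a diameter less than 16% above the larger period.

### Limitations

Theorem 1(b) is informative only with many modules, and the arena must be chosen independently of them. We do not know whether its $\log V$ term is necessary. The constant in Theorem 4 comes from compactness and is not explicit, and we do not claim that a Hebbian rule finds the weights. The exact capacity of a disc remains open for three modules, and for two modules with different orientations.

## Appendix 1

### Obstructions and peeling

In this Appendix we identify the obstructions to shattering, prove the volume bound, and introduce the deletion procedure. Write $\Gamma=\Lambda_1+\dots+\Lambda_M$, and $Ak=\sum_mA_mk_m$ for $k=(k_1,\dots,k_M)\in\mathbb Z^{dM}$. The lattices are incommensurate exactly when $k\mapsto Ak$ is injective. Put $I_n=\{0,\dots,n-1\}^{dM}$.

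By the support of a function we mean the set where it is nonzero. A real function with bounded support is *balanced* if it sums to zero on every coset of every $\Lambda_m$. These sums are finite. Borrowing a term from tomography, we call a nonzero balanced function with finite support a *ghost*. Translation preserves balance, and so does restriction to a coset of $\Gamma$. The following duality is standard (compare *Braess and Pinkus, 1993*).

**Proposition 1.** *For any lattices, $\Omega$ is shattered if and only if it supports no ghost.*

*Proof.* A ghost $c$ satisfies $\sum_xc(x)W(x)=0$ for every drive $W$, and it takes a positive value. Placing fields where $c>0$ and non-fields where $c<0$ would make this sum positive, so that arrangement is unrealizable. Conversely, if a finite set supports no ghost, its input patterns are linearly independent. The drive can then take any values on it. ∎

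#### The volume bound

*Proof of Theorem 1(a).* Suppose that $|\Omega|>\Sigma$. We may assume that $\Omega$ is bounded. For $y\in\mathbb R^d$, let $Y(y)=\Omega\cap(y+AI_n)$. By injectivity,

$$\int\#Y(y)\,dy=n^{dM}|\Omega|.$$

The number of $\Lambda_m$-cosets meeting $Y(y)$ is at most the number of choices of $(k_j)_{j\ne m}$ for which

$$y+\sum_{j\ne m}A_jk_j\in\Omega-A_m\{0,\dots,n-1\}^d.$$

The set on the right has volume at most $\sigma_mn^d+O(n^{d-1})$. Summed over $m$ and integrated over $y$, the number of cosets is therefore at most $n^{dM}(\Sigma+O(1/n))$. For large $n$, some $Y(y)$ has more points than there are cosets meeting it. The balance equations on $Y(y)$ then have a nonzero solution, which is a ghost. ∎

#### Peeling

Let $\succ$ be the lexicographic order on $\mathbb R^d$. For a bounded set $E$, define

$$T_mE=\{x\in E:\ x-v\in E\text{ for some }v\in\Lambda_m,\ v\succ0\}.$$

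Thus $T_m$ deletes the first point of $E$ in each coset of $\Lambda_m$. It is monotone in $E$, and for every bounded set $F$,

$$T_m(E+F)\supset(T_mE)+F. \tag{5}$$

If $E$ is measurable, then $|E|-|T_mE|$ is the volume of the image of $E$ in $\mathbb R^d/\Lambda_m$.

The next argument is related to leading-term methods in polynomial interpolation (*Dumnicki, 2007; Draisma, 2008*).

**Proposition 2.** *If the lattices are incommensurate, $\Omega$ is bounded, and $T_M\cdots T_1\Omega=\emptyset$, then $\Omega$ is shattered.*

*Proof.* Otherwise $\Omega$ contains the support $U_0$ of a ghost, which we may take inside one coset $x_0+\Gamma$. Each point of $U_0$ has a unique expression $x_0+v_1+\dots+v_M$ with $v_j\in\Lambda_j$. By balance, for each $j$ it has a *$j$-partner*: another point of $U_0$ that differs from it only in $v_j$.

Inductively, let $U_m$ consist of the points of $U_{m-1}$ whose component $v_m$ is largest for $\succ$. Each $U_m$ is nonempty, and it consists of all points of $U_0$ with certain fixed values of $v_1,\dots,v_m$.

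Let $x\in U_m$. Its $m$-partner has the same $v_1,\dots,v_{m-1}$, so it lies in $U_{m-1}$ and has smaller $v_m$. Hence $U_m\subset T_mU_{m-1}$. By monotonicity, $T_M\cdots T_1\Omega\supset U_M\neq\emptyset$, a contradiction. ∎

*Proof of Theorem 2.* Suppose that $\Omega$ is not shattered, and choose $x\in T_M\cdots T_1\Omega$. By (5), each set $E_m=T_m\cdots T_1(\Omega+F)$, for $0\le m\le M$, contains $x+F$. So $E_{m-1}$ meets every coset of $\Lambda_m$, and step $m$ removes volume exactly $\sigma_m$. Therefore $|\Omega+F|=\Sigma+|E_M|\ge\Sigma+|F|$. ∎

## Appendix 2

### Peeling by random modules

In this Appendix we check the examples of diffuse lattices, estimate one peeling step, and iterate.

#### Diffuse lattices

Identify the plane with $\mathbb C$. Let $\Lambda=zH$, where $z$ has a bounded density $f$ supported in $0<\alpha\le|z|\le\beta$. Then

$$\mathbb E\sum_{p\in H\setminus0}h(zp)=\int h(y)\sum_{p\in H\setminus 0}|p|^{-2}f(y/p)\,dy .$$

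Only points with $|y|/\beta\le|p|\le|y|/\alpha$ contribute. There are $O(|y|^2)$ of them, so the inner sum is bounded. The dual lattice $\bar z^{-1}H^*$ has the same form, and (1) follows.

The same argument applies in any dimension to $A\mathbb Z^d$, when $A$ has a bounded density on a compact subset of $GL_d(\mathbb R)$. Indeed, $Ap$ and $A^{-\top}p$ have densities $O(|p|^{-d})$, supported where $|y|$ is comparable to $|p|$.

#### One step

Second moments of lattice-point counts are a classical tool (*Kendall, 1948*). The first estimate below is an analogue of the random Minkowski theorem of *Athreya and Margulis, 2009*.

**Proposition 3.** *Let $E$ be bounded and measurable, with volume $x>0$. Peel it by a $\kappa$-diffuse lattice with unit-cell volume $\sigma$, leaving volume $x'$. Then:*

*(i) the waste $z=\sigma-(x-x')$ lies in $[0,1]$, and $\mathbb Ez\le\kappa/x$;*

*(ii) with probability at least $1/2$, we have $x'\le2\kappa x^2/(1+2\kappa x)$.*

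*Proof.* On the torus $\mathbb R^d/\Lambda$, let $N(y)=\sum_{v\in\Lambda}1_E(y+v)$. Its mean is $x/\sigma$. It is positive on a set of volume $x-x'$ and zero on a set of volume $z$. By Parseval's identity,

$$z\,\frac{x^2}{\sigma^2}\le\int\Big(N-\frac x\sigma\Big)^2=\frac1\sigma\sum_{\xi\in\Lambda^*\setminus0}|\widehat{1_E}(\xi)|^2 .$$

By (1) and Plancherel's theorem, the last sum has expectation at most $\kappa x$. Since $\sigma\le1$, this proves (i).

Next, $\int N^2=x+S$, where $S=\sum_{v\ne0}|E\cap(E+v)|$. By (1), $\mathbb ES\le\kappa x^2$, so $S\le2\kappa x^2$ with probability at least $1/2$. The Cauchy–Schwarz inequality gives $x^2\le(x-x')(x+S)$, and (ii) follows. ∎

#### Iteration

**Proposition 4.** *In the setting of Theorem 1(b), put $x_k=|T_k\cdots T_1(\Omega+B_r)|$. For a suitable $C(d,\kappa)$, with probability at least $1-2e^{-t}$ we have $x_M<|B_r|$ for every $M$ satisfying (2).*

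*Proof.* The sequence $x_k$ is nonincreasing, with $x_0=V$. Let $z_k=\sigma_k-(x_{k-1}-x_k)$. By independence, Proposition 3 applies to step $k$ conditionally on the earlier lattices. Let $\tau$ be the first $k\ge0$ with $x_k\le4\kappa^2$.

*(i) Steps up to $\tau$.* Define

$$Z_n=\sum_{k=1}^{n\wedge\tau}z_k,\qquad L_n=\sum_{k=1}^{n\wedge\tau}\frac\kappa{x_{k-1}} .$$

Since $e^z\le1+2z$ on $[0,1]$, Proposition 3(i) shows that $\exp(Z_n-2L_n)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-t}$,

$$Z_n\le2L_n+t\quad\text{for all }n. \tag{6}$$

For $1\le k\le\tau$, we have $x_{k-1}>4\kappa^2$ and $x_k>3$. Also $1\le\kappa\sigma_k=\kappa(x_{k-1}-x_k+z_k)$. Hence

$$L_n\le\kappa^2\sum_{k=1}^{n\wedge\tau}\frac{x_{k-1}-x_k}{x_{k-1}}+\frac{Z_n}4\le\kappa^2\log(2+V)+\frac{Z_n}4,$$

where we used $1-a\le\log(1/a)$ and telescoped. Together with (6), this gives $Z_n\le4\kappa^2\log(2+V)+2t$.

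Now $\Sigma_{n\wedge\tau}\le V+Z_n$, and each $\sigma_k\ge1/\kappa$. So on the event (6), $\tau$ is finite and

$$\Sigma_\tau\le V+4\kappa^2\log(2+V)+2t. \tag{7}$$

*(ii) Steps after $\tau$.* Put $y_k=2\kappa x_k$, so that $y_\tau\le8\kappa^3$. Call step $k$ *good* if $y_k\le y_{k-1}^2/(1+y_{k-1})$. By Proposition 3(ii), each step is good with conditional probability at least $1/2$. This is trivial when $x_{k-1}=0$.

While $y>1$, a good step lowers $y$ by at least $1/2$. Once $y\le1$, one good step gives $y\le1/2$, and $j$ further good steps give $y\le2^{-2^j}$. So there is a deterministic number $n_0=O_{d,\kappa}(1+\log\log(1/r))$ such that $n_0$ good steps bring the volume below $|B_r|$.

Let $s=\lceil4n_0+8t\rceil$. Given $\tau<\infty$, the number of good steps among the next $s$ dominates a binomial variable with parameters $s$ and $1/2$. By Hoeffding's inequality, it is below $n_0\le s/4$ with probability at most $e^{-s/8}\le e^{-t}$.

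Outside the two exceptional events, $x_{\tau+s}<|B_r|$ and $\Sigma_{\tau+s}\le\Sigma_\tau+s$. By (7), for suitable $C$ this is at most the right side of (2). Every $M$ satisfying (2) then has $M\ge\tau+s$. ∎

*Proof of Theorem 1(b).* Condition on $\Lambda_1,\dots,\Lambda_{m-1}$, and apply (1) to the indicator of their sum, which is countable. Almost surely $\Lambda_m$ meets that sum only at 0. So the lattices are almost surely incommensurate.

If $T_M\cdots T_1\Omega$ contained a point, (5) would give $x_M\ge|B_r|$. Propositions 4 and 2 complete the proof. ∎

#### The double logarithm is necessary

We use a familiar construction of small sets that contain translates of all finite configurations of a given size (compare *Davies et al., 1960*).

**Proposition 5.** *For every $M$ there are a bounded open set $\Omega$ and $0<r\le1/3$, with $|\Omega+B_r|\le1$ and $\log\log(1/r)=O_d(M)$, such that no $M$ incommensurate lattices with all $\sigma_m\le1$ shatter $\Omega$.*

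*Proof.* Put $n=2^M$, $b=6n(2M+6)^d$, $r=b^{-n-1}$, and

$$\Omega=\{x\in(-M-2,M+2)^d:\ \operatorname{dist}(b^jx_1,\mathbb Z)<2/b\text{ for some }1\le j\le n\}.$$

Thickening by $B_r$ replaces $2/b$ by at most $3/b$, and $M+2$ by at most $M+3$. So $|\Omega+B_r|\le(6n/b)(2M+6)^d=1$.

By Minkowski's theorem, each $\Lambda_m$ has a nonzero vector $v_m\in[-1,1]^d$. The $n$ points $\sum_{m\in J}v_m$, for $J\subset\{1,\dots,M\}$, with signs $(-1)^{\#J}$, form a ghost. Let $a_1,\dots,a_n$ be their first coordinates.

Choose $s_j\in[0,b^{-j})$ successively so that $b^j(a_j+s_1+\dots+s_j)\in\mathbb Z$. Since $b^j\sum_{i>j}s_i<2/b$, translating the ghost by $s_1+\dots+s_n$ along the first axis puts it inside $\Omega$. ∎

## Appendix 3

### Aligned modules

In this Appendix we construct compact ghosts for modules that share an orientation, and apply them to cubes and discs.

**Proposition 6.** *Suppose that the lattices are incommensurate and $\Lambda_m\supset\mu_m\Lambda$, for one lattice $\Lambda$ and numbers $\mu_m>0$. Let $p_0,\dots,p_M\in\Lambda$ be distinct. For each permutation $\pi$ of $\{0,\dots,M\}$, give the point $\sum_{m=1}^M\mu_mp_{\pi(m)}$ the value $\operatorname{sgn}\pi$. The result is a ghost.*

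*Proof.* The points are distinct by incommensurability. Exchanging $\pi(0)$ and $\pi(m)$ reverses the sign and moves the point within its $\Lambda_m$-coset. So the values on each coset cancel in pairs. ∎

#### Cubes

Let $M=(k+1)^d-1$, and choose periods in $[1,1+\eta]$ that are linearly independent over $\mathbb Q$. Apply Proposition 6 with $\mu_m=\lambda_m$ to the points of $\{0,\dots,k\}^d$. The points of the ghost are

$$\sum_{i=0}^Mp_i-p_{\pi(0)}+\sum_{m=1}^M(\lambda_m-1)p_{\pi(m)},$$

so $s^*\le k(1+M\eta)$. As $\eta\to0$, this bound and the lower bound in (3) both tend to $k$. The lost volume tends to $(k+1)^d-1-k^d$, which is of order $\Sigma^{1-1/d}$ for $d\ge2$.

#### Discs

*Proof of Theorem 3.* Let $k\ge1$ be the integer nearest to $\lambda_2/(2\lambda_1)$, and put $\rho=\lambda_2/2-k\lambda_1$. Then $0<|\rho|\le\lambda_1/2$, and $R=D^*/2$ satisfies $R^2=\lambda_2^2/4+\rho^2/3$.

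*(i) Larger discs are not shattered.* Apply Proposition 6 to a unit triangle of $H$, with $\mu_1=k\lambda_1$ and $\mu_2=\lambda_2$. Centering the triangle at 0 only translates the ghost, and gives $|p_i|^2=1/3$ and $p_i\cdot p_j=-1/6$ for $i\neq j$. All six points then have squared norm

$$(\mu_1^2-\mu_1\mu_2+\mu_2^2)/3=R^2 .$$

So every open disc of radius greater than $R$ supports a ghost.

*(ii) The disc $\Omega=B_R$ is shattered.* Let $e_0=(1,0)$ and $e_\pm=(1/2,\pm\sqrt3/2)$ be the lexicographically positive unit vectors of $H$. Longer vectors of $H$ have length at least $\sqrt3$, and $2R<\sqrt3\lambda_2$. So $T_2\Omega$ is the union of the three lenses $X_j=\Omega\cap(\Omega+\lambda_2e_j)$. By Proposition 2, with the modules taken in reverse order, it suffices to show that no two distinct points of this union are congruent modulo $\lambda_1H$.

Put $\ell=|\rho|/\sqrt3$. A point $(\lambda_2/2+s,t)$ of $X_0$ satisfies

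$$\lambda_2|s|<\ell^2-t^2\le2\ell(\ell-|t|).$$

Since $2\ell/\lambda_2<1/\sqrt3$, it follows that $\sqrt3|s|+|t|<\ell$. Using rotational symmetry, we get

$$X_j-k\lambda_1e_j\subset2\rho\,Q_j, \tag{8}$$

where $Q_0$ is the open rhombus with vertices $(\frac12,\pm\frac1{2\sqrt3})$, $(\frac13,0)$, $(\frac23,0)$, and $Q_\pm$ are its rotations by $\pm60^\circ$.

The three rhombi lie in disjoint open sectors of angle $60^\circ$. The vertices of $Q_+$ are $(0,\frac1{\sqrt3})$, $(\frac12,\frac1{2\sqrt3})$, $(\frac16,\frac1{2\sqrt3})$, $(\frac13,\frac1{\sqrt3})$. Checking vertices shows that all three rhombi lie in the open convex pentagon

$$P=\{x_1>0,\quad|x_2|<1/\sqrt3,\quad\sqrt3x_1+|x_2|<2/\sqrt3\}.$$

The set $P-P$ contains no nonzero vector of $H$. Indeed, its coordinates are less than $2/3$ and $2/\sqrt3$ in absolute value, which leaves only $\pm e_+$ and $\pm e_-$. If $x\in P$, then $y=x+e_+$ has $\sqrt3y_1+y_2>\sqrt3-1/\sqrt3=2/\sqrt3$, so $y\notin P$. Reflection excludes $e_-$.

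Since $P-P$ is convex and symmetric and $|2\rho|\le\lambda_1$, no two distinct points of $2\rho P$ are congruent modulo $\lambda_1H$. By (8), the three lenses are translated by vectors of $\lambda_1H$ onto disjoint subsets of $2\rho P$. The claim follows. ∎

## Appendix 4

### From realizability to robustness

In this Appendix the lattices $\Lambda_m$ are incommensurate. We first rule out infinite obstructions, and then use duality and compactness to construct the weights. The plan resembles Beurling's passage from uniqueness to stable sampling (see *Olevskii and Ulanovskii, 2013*). The comparison of a box with its boundary is the device behind Garden of Eden theorems (*Ceccherini-Silberstein and Coornaert, 2006*).

#### Infinite obstructions yield finite ones

**Proposition 7.** *If a bounded set $K$ supports a nonzero balanced function $c$, then $K'=K+B_\varepsilon$ supports a ghost for every $\varepsilon>0$.*

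*Proof.* We may assume that the support $S$ of $c$ lies in one coset of $\Gamma$. Let $p$ be a point of the closure $\bar S$ farthest from the origin. Since $S$ has at least two points, $p\ne0$, and $p$ is the unique maximizer of $x\mapsto p\cdot x$ on $\bar S$. Put $U=p+B_{\varepsilon/2}$. By compactness, for every $u$ close enough to $p$, all maximizers of $u\cdot x$ on $\bar S$ lie in $U$.

For $y\in\mathbb R^d$, let $\mathcal G_y$ be the space of balanced functions supported in $K'\cap(y+\Gamma)$.

*(i) For every finite $Y\subset U\cap(y+\Gamma)$, restriction maps $\mathcal G_y$ onto $\mathbb R^Y$.* Otherwise, some nonzero $\nu\in\mathbb R^Y$ is orthogonal to all restrictions. Choose $u$ close to $p$ so that $u\cdot x$ takes distinct values on $Y$. Let $y_*$ minimize it on the support of $\nu$, and choose $\delta>0$ with $u\cdot(x-y_*)\ge\delta$ at all other points $x$ of that support.

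Pick $s\in S\cap U$ with $u\cdot s>\max_{\bar S}u\cdot x-\delta$. Since $|s-y_*|<\varepsilon$, the translate $x\mapsto c(x+s-y_*)$ belongs to $\mathcal G_y$. It is nonzero at $y_*$ and zero on the rest of the support of $\nu$. So it is not orthogonal to $\nu$, a contradiction.

*(ii) Truncation.* Choose $b$ so that $A_mk_m\in K'-K'$ implies $\|k_m\|_\infty\le b$, for every $m$. Let $\partial I_n$ consist of the points of $I_n$ within sup-distance $b$ of $\mathbb Z^{dM}\setminus I_n$. Define

$$Y(y)=U\cap(y+AI_n),\qquad J(y)=K'\cap(y+A\,\partial I_n).$$

Their cardinalities have integrals $|U|n^{dM}$ and $O(n^{dM-1})$ over $y$. So for large $n$ there is $y$ with $\#Y(y)>\#J(y)$. By (i) and a dimension count, some $f\in\mathcal G_y$ vanishes on $J(y)$ but not identically on $Y(y)$.

Restrict $f$ to $y+AI_n$. Suppose that a $\Lambda_m$-coset contains a point $y+Ak$ of the restricted support. Then $k\notin\partial I_n$, so by the choice of $b$, the whole support of $f$ in that coset lies in $y+AI_n$. The coset sum is therefore still zero. Thus the restriction is a ghost. ∎

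#### Construction of the weights

*Proof of Theorem 4.* Choose $\varepsilon$ with $K+B_{2\varepsilon}\subset\Omega$, and put $K_1=K+B_\varepsilon$. By Propositions 1 and 7, $K_1$ supports no nonzero balanced function.

*(i) One location.* Fix $x\in K$, and let $S=K_1\cap(x+\Gamma)$. Restricted to $S$, the indicator of any $\Lambda_m$-coset has finite support. A linear functional on the finitely supported functions on $S$ is an arbitrary function on $S$. If it annihilates all these indicators, it is balanced and hence zero. So the indicators span that space, and in particular $1_{\{x\}}$ is a finite combination of them.

Let $\mathcal Z_m\subset\mathbb Z^{dM}$ be the subgroup in which only $k_m$ may be nonzero. We have found a finite sum

$$\Phi(k)=\sum_ia_i\,1[k\in k^i+\mathcal Z_{m_i}]$$

such that $\Phi(k)=1[k=0]$ whenever $x+Ak\in K_1$.

*(ii) Perturbation.* For $A'$ near $A$, the matrices $A'_m$ have uniformly bounded inverses. So, as $(x',A')$ ranges over a small neighborhood of $(x,A)$, only finitely many $k\in\bigcup_i(k^i+\mathcal Z_{m_i})$ can satisfy $x'+A'k\in K$. Shrink the neighborhood so that $|x'+A'k-x-Ak|<\varepsilon$ for all these $k$. Then, throughout the neighborhood,

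$$x'+A'k\in K\ \text{ and }\ \Phi(k)\ne0\quad\Longrightarrow\quad k=0. \tag{9}$$

*(iii) All locations.* By compactness, we can choose $\eta>0$ and cover $K$ by finitely many open balls $V_j$ with the following properties. Each has a function $\Phi_j$, with data $(a_{ji},k^{ji},m_{ji})$, satisfying $\Phi_j(0)=1$ and (9) for all $x'\in V_j$ and all $A'$ within $\eta$ of $A$. Each has diameter smaller than the length of every nonzero vector of every such $\Lambda'_m$.

Take continuous functions $\chi_j:\mathbb R^d\to[0,1]$, compactly supported in $V_j$, that sum to 1 on $K$. Define

$$w_m(y)=\sum_j\ \sum_{i:\,m_{ji}=m}a_{ji}\sum_{v\in\Lambda'_m}(\chi_jg)(y-A'k^{ji}-v).$$

This is $\Lambda'_m$-periodic and linear in $g$. The innermost sum is locally finite and has at most one nonzero term, so properties 2 and 3 hold. For $y\in K$, apply (9) with $x'=y-A'k$ to get

$$\sum_mw_m(y)=\sum_j\sum_k\Phi_j(k)\,(\chi_jg)(y-A'k)=\sum_j\chi_j(y)g(y)=g(y).$$

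This is property 1. ∎

*Proof of the Corollary.* (a) Apply Theorem 4 with $A'_m=\lfloor qA_m\rfloor/q$, and restrict to $q^{-1}\mathbb Z^d$. Take $g=\pm1$ according to the desired arrangement. Editing one field changes $g$ at one point, so by linearity and property 3 it changes at most $C$ weights in each module.

(b) Take a ghost in $\Omega$ supported on points $x+Ak$, and move these points to $\lfloor qx\rfloor+\sum_m\lfloor qA_m\rfloor k_m$. For large $q$, the new points are distinct and lie in $q\Omega\cap\mathbb Z^d$. Each new coset sum is a sum of old coset sums, so it vanishes.

(c) Let $\Omega_0$ be the set of points of $\Omega$ that belong to the support of no ghost in $\Omega$. Ghosts in an open set can be translated slightly, so $\Omega_0$ is relatively closed. It supports no ghost, so $|\Omega_0|\le\Sigma$ by Theorem 1(a).

If $x\in\Omega\setminus\Omega_0$, choose a ghost $c$ in $\Omega$ with $c(x)\ne0$. Every drive satisfies $\sum_yc(y)W(y)=0$, so a change at $x$ forces a change at another point of $\Omega$. ∎
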